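# Exact Optimality of One-Shot Spectral Ensembles for Learning a Cluster Subspace from Weak, Rotation-Invariant Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated ensemble clustering rests on the hope that many poor local models can be combined into a good one. We determine exactly how far this is possible when the target is the subspace that separates the clusters and each site sends one fixed-length message. The model is arbitrary apart from rotation invariance, conditional independence of the sites, and a Lindeberg-type condition saying that every site is weak. We bound the limiting accuracy of every one-shot protocol by $\Gamma/(1+\Gamma)$, where $\Gamma$ is a water-filling sum over the spectra of the local posterior second-moment matrices. A spectrally weighted ensemble of compressed local fits attains the bound when the clusters are exchangeable or the subspace is a line, the number of sites is $o(p)$, and messages have $O(p)$ bits in dimension $p$. For two Gaussian clusters with diverging separation, and sites below the detection threshold, we obtain the minimal total communication with its leading constant.

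## 1 Introduction

Clustering in high dimension depends on finding the few directions along which the clusters differ. A single institution often has too few subjects to find them, and records cannot be pooled. One-shot methods address this by collecting one summary from each site and combining the summaries centrally.

Duan et al. (2024) proposed FONT, which weights local models by the leading eigenvector of their agreement matrix. They show that the ensemble can be consistent when no local model is, assuming that the local distance matrices are sub-Gaussian perturbations of the truth. This leaves two questions. How much can be recovered from sites that individually learn almost nothing? And is a failed local fit the right thing for such a site to send, when it could use the same bits for moments, sketches or raw records?

Existing work falls into three groups. The first analyzes particular aggregation rules for mixtures (Dennis et al., 2021; Zhang and Chen, 2022) and principal components (Garber et al., 2017; Fan et al., 2019). The second proves communication lower bounds, mostly up to constant or logarithmic factors, under distributional or smoothness assumptions (Duchi et al., 2014; Braverman et al., 2016; Barnes et al., 2020; Dudeja and Hsu, 2024; Rahmani et al., 2025). The third, and closest, is the quadratic Gaussian CEO problem (Berger et al., 1996; Oohama, 1998; Prabhakaran et al., 2004). Its exact solution assumes that each site observes the target itself in additive Gaussian noise, so it does not apply to unlabeled data.

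In this paper, we show that a formula of CEO type holds for all rotation-invariant models with weak sites and exchangeable clusters, when there are $o(p)$ sites sending $O(p)$ bits each. Only the spectra of the local posterior second-moment matrices enter. The converse needs no density or smoothness assumption, and the optimum is attained by an ensemble with agreement-matrix weights.

Section 2 gives the setting, the algorithm and the main theorems. Section 3 applies them to Gaussian mixtures, and Section 4 discusses limitations. The proofs are in the Supplementary Material.

## 2 Method

### 2.1 Problem set-up

A *frame* is a matrix with orthonormal columns. The clusters differ within the column space of an unknown $p\times k$ frame $U$, drawn uniformly. Site $m\in[M]$ holds data $X^{(m)}\in\mathbb R^{n_m\times p}$. We fix $k$ and let $p\to\infty$. All other quantities may depend on $p$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $P_F$ for the projection onto $F$.

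**Condition 1 (rotation invariance).** The data sets are independent given $U$. For every orthogonal $O$, the pair $(OU,X^{(m)}O^\top)$ has the same law as $(U,X^{(m)})$.

The main example is
$$X^{(m)}=S^{(m)}U^\top+Z^{(m)}(I-UU^\top),\tag{1}$$
where $Z^{(m)}$ is standard Gaussian and $U$ and all the $S^{(m)},Z^{(m)}$ are independent. The law of the scores $S^{(m)}\in\mathbb R^{n_m\times k}$ is arbitrary. It encodes the cluster shapes and the site's proportions.

In a *one-shot protocol*, site $m$ sends $B_m\ge1$ bits computed from $X^{(m)}$ and shared randomness. The center outputs a $p\times k$ frame $\widehat U$. Its accuracy is
$$q(\widehat U)=k^{-1}\,\mathbb E\|\widehat U^\top U\|_F^2\in[0,1],$$
which is unaffected by label switching. Put $r_m=B_m\log2/p$.

Let $\lambda_{m1}\ge\lambda_{m2}\ge\cdots$ be the eigenvalues of $\Sigma^{(m)}=\mathbb E[UU^\top\mid X^{(m)}]$, and let
$$\rho_m=\mathbb E\lambda_{m1}=\max_v\,\mathbb E|U^\top v|^2 ,$$
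where $v$ ranges over unit vectors computed from $X^{(m)}$. Thus $\rho_m$ is the accuracy of the best locally fitted direction.

**Condition 2 (weak sites).** There is a sequence $\omega\to0$ with the following property. For every $m$, and every unit vector $v$ and subspace $F$ computed from $X^{(m)}$ with $\dim F\le1/\rho_m$,
$$\mathbb E\big[\,|U^\top v|^2\,\|P_FU\|_F^2\,\big]\le\omega\rho_m .$$

This is a Lindeberg-type condition: local accuracy does not come from events on which a site nearly locates $U$. Taking $F=\operatorname{span}(v)$ gives $\rho_m\le\omega$. Averaging over uniformly random $F$ gives $p\rho_m\ge1/(2\omega)$. So a local fit is almost orthogonal to the truth, but much better than a random direction.

**Condition 3 (exchangeable clusters).** There is a group of $k\times k$ orthogonal matrices with no nontrivial invariant subspace such that $(Ug,X^{(m)})$ has the same law as $(U,X^{(m)})$ for every $m$ and every $g$ in the group.

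Condition 3 always holds for $k=1$. It also holds for $K=k+1$ spherical clusters at the vertices of a centered regular simplex, if each site draws its proportions independently from an exchangeable law. This covers equal proportions, symmetric Dirichlet proportions and randomly missing clusters.

### 2.2 The compressed ensemble algorithm

Define
$$\Psi(\lambda,r)=\max\Big\{\sum_i\lambda_i(1-e^{-2x_i}):x_i\ge0,\ \sum_ix_i\le r\Big\},\qquad \gamma_m=\mathbb E\,\Psi(\lambda_m,r_m),\qquad \Gamma=\frac1k\sum_{m=1}^M\gamma_m .$$
The function $\Psi$ is nondecreasing and concave in $r$, and
$$\rho_m(1-e^{-2r_m})\le\gamma_m\le2\rho_mr_m.\tag{2}$$

**Algorithm 1.** The input is an even integer $h$. The shared randomness supplies, for each $m\in[M]$ and $i\in[h]$, an independent sequence of uniform unit vectors, called a codebook.

1. Site $m$ computes the $h$ leading eigenvectors $v_{mi}$ of $\Sigma^{(m)}$, resolving signs and ties uniformly at random.
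2. It reserves a header of $h\lceil\log_2(B_m+1)\rceil$ bits, and stays silent if it cannot. It splits the remaining bits into $b_1,\dots,b_h$ to maximize $\sum_i\lambda_{mi}(1-4^{-b_i/p})$.
3. It sends the split and, for each $i$, the index of the vector $y_{mi}$ closest to $v_{mi}$ among the first $2^{b_i}$ codewords.
4. The center collects the $y_{mi}$ as columns of $Y$. It computes the matrix $\widehat w$ of the $k$ leading eigenvectors of the agreement matrix $G=Y^\top Y$.
5. It outputs an orthonormal basis $\widehat U$ of the column space of $Y\widehat w$.

**Remark 1.** Steps 4 and 5 are not new. They are the spectral weighting of Parisi et al. (2014) and Duan et al. (2024), applied to directions and with signs retained. They are equivalent to the averaging of projections in Fan et al. (2019). The center needs no knowledge of the model or of the quality of the sites.

### 2.3 Theoretical justification of the ensemble

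**Theorem 1.** *Suppose Conditions 1 and 2 hold and $\sum_m\rho_mr_m=O(1)$. Then, for any number of sites, every one-shot protocol satisfies*
$$q(\widehat U)\le\frac{\Gamma}{1+\Gamma}+o(1).$$

**Theorem 2.** *Suppose Conditions 1–3 hold, $M=o(p)$, $\max_mB_m=O(p)$, and $\Gamma$ is bounded away from $0$ and $\infty$. If $h\to\infty$ slowly enough, Algorithm 1 has the following properties.*

1. *$k^{-1}\|\widehat U^\top U\|_F^2-\Gamma/(1+\Gamma)\to0$ in probability.*
2. *The principal angles between the column spaces of $\widehat w$ and of the oracle weights $Y^\top U$ tend to zero in probability.*

By (2), the assumptions of Theorem 2 imply those of Theorem 1. The ensemble is therefore asymptotically optimal among all one-shot protocols with the same budgets, including the constant. The sites may differ in size, distribution and budget.

When as many sites as desired are available, the answer depends on the model through one number.

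**Corollary 1.** *Suppose all sites have the same law, satisfying Conditions 1–3, with local accuracy $\rho$. Fix $q\in(0,1)$. Let $B^*(q)$ be the least total number of bits with which a one-shot protocol, using any number of sites and any budgets, reaches accuracy $q$. Then*
$$B^*(q)=(1+o(1))\,\frac{kp}{2\log 2}\cdot\frac1\rho\cdot\frac q{1-q}.$$

The cost is proportional to the number of parameters divided by the accuracy of one local fit. Other features of the local posterior, such as its higher moments, save no bits at leading order.

**Remark 2.** Condition 2 cannot be replaced by $1/p\ll\rho_m\ll1$. Take $k=1$ and $1/p\ll\delta\ll1$. Let each of $20/\delta$ sites observe $U$ with probability $\delta$, and an independent uniform vector otherwise. With equal budgets $r_m=r$ we have $\Gamma\le20+o(1)$. Yet for a large constant $r$, searching for two nearly equal messages gives accuracy above $0.99>20/21$.

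## 3 Application to mixtures with small sites

Condition 2 is easy to check in model (1).

**Proposition 1.** *In model (1), suppose that, uniformly in $m$, we have $n_m=o(p)$, $p\rho_m\to\infty$, and $\mathbb P(\|S^{(m)}\|_F^2>\delta p)=o(1/p)$ for every $\delta>0$. Then Condition 2 holds.*

Consider a Gaussian mixture with identity covariance and centers of norm $\Delta$, where $\Delta\to\infty$ and $n_m\Delta^2=o(p)$. Taking $v$ to be one normalized record gives $\rho_m\ge(1-o(1))\Delta^2/p$. So Proposition 1 applies for any proportions.

We next evaluate the cost for two balanced clusters. Each site has $n$ records
$$X_i=\Delta\,\xi_i\,u+Z_i,\qquad \xi_i\sim\operatorname{Unif}\{\pm1\},\quad Z_i\sim N(0,I_p).\tag{3}$$
Up to a swap of labels, the rule $\operatorname{sign}(\widehat u^\top x)$ misclassifies a new subject with probability $\Phi(-\Delta|\widehat u^\top u|)$. As $\Delta\to\infty$, the accuracy $q$ is therefore the expected fraction of the oracle error exponent $\Delta^2/2$ that this rule retains. The local detection threshold is $n\Delta^4/p=1$ (see Banks et al., 2018).

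**Theorem 3.** *In model (3), let $n\to\infty$, $\Delta\to\infty$ and $n\Delta^4/p\to s\in(0,1)$. Then Conditions 1–3 hold and, for fixed $q\in(0,1)$,*
$$\rho\sim\frac{\Delta^2}{p\,(1-\sqrt s)^2},\qquad B^*(q)\sim\frac{(1-\sqrt s)^2}{2\log2}\cdot\frac{p^2}{\Delta^2}\cdot\frac q{1-q}.$$

Here no site can reliably distinguish its data from pure noise. Even so, its compressed local fit is an optimal message, and the fit is $(1-\sqrt s)^{-2}$ times as accurate as a raw record. The same constant appears in the norm of the covariance matrix of the Sherrington–Kirkpatrick model (Brennecke et al., 2024; see also El Alaoui and Gaitonde, 2024).

## 4 Discussion

Under the assumptions of Theorem 2, sending local fits and weighting them by agreement loses nothing against arbitrary one-shot coding. The corresponding converse holds for any number of sites and does not need exchangeability.

There are several limitations. The target is the cluster subspace, and for $k>1$ the clusters must still be fitted inside it. All messages are simultaneous, so the converse does not cover the stage of FONT in which sites return labels computed from other sites' models. Sparse centers, anisotropic noise, and models where $p\rho_m$ stays bounded or $\rho_m$ does not vanish are outside our conditions. Finally, Algorithm 1 uses posterior moments and random codebooks, and we make no claim about its running time.

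## Supplementary Material

Constants $C,c>0$ depend only on $k$ unless stated otherwise. For a random matrix, $\|A\|_2=(\mathbb E\|A\|_F^2)^{1/2}$.

### S1 Tools on the rotation group

For a law on $SO(p)$ or on frames, $D(\cdot)$ denotes relative entropy with respect to the uniform law. Let $\partial_{ij}$ differentiate along left multiplication by $\exp\{\theta(e_ie_j^\top-e_je_i^\top)\}$. A smooth positive density $f$ has the antisymmetric score $\Omega=(\partial_{ij}\log f)_{i,j}$ and Fisher information $\mathcal J=\frac12\mathbb E\|\Omega\|_F^2$.

Let $R_t$ be Brownian motion on $SO(p)$, started at $I$, with generator $(p-1)^{-1}\sum_{i<j}\partial_{ij}^2$. Its law is invariant under conjugation. Write $\nu_t$ for the image of $\nu$ under left multiplication by an independent $R_t$. We use the following facts.

**(F1)** If $\nu$ has a bounded density, then $D(\nu)-D(\nu_t)=(p-1)^{-1}\int_0^t\mathcal J(\nu_\sigma)\,d\sigma$ (de Bruijn's identity), and $D(\nu_t)\to0$ as $t\to\infty$. For unit vectors $x,x'$, the variable $x^\top R_tx'$ has mean $e^{-t}x^\top x'$ and variance $O(1/p)$. This follows from the eigenvalues $1$ and $2p/(p-1)$ on spherical harmonics of degrees one and two.

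**(F2)** For $T\in SO(p)$, we have $\mathrm{KL}(R_\tau T\,\|\,R_\tau)\le Cp\|T-I\|_F^2/\tau$. This is the log-Harnack inequality under nonnegative Ricci curvature (Wang, 2010).

**(F3)** For $n\ge3$, any $O\sim\nu$ on $SO(n)$ can be coupled with a uniform $O'$ so that $\|O-O'\|_2^2\le CD(\nu)/n$ (Otto and Villani, 2000, with Ricci curvature $(n-2)/4$).

**(F4)** The singular values of a standard Gaussian $p\times\ell$ matrix, $\ell\le p$, lie within $\sqrt\ell+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$. The smallest has mean at least $\sqrt p-\sqrt\ell$ (Davidson and Szarek, 2001).

**(F5)** For frames $V,V'$ of the same size with fewer than $p$ columns, some $T\in SO(p)$ has $TV=V'$ and $\|T-I\|_F\le3\|V-V'\|_F$.

To prove (F5), note that the two orthogonal complements have the same nonzero principal angles as the column spaces. Matching their principal vectors gives an orthogonal $T$ with $\|T-I\|_F^2\le2\|V-V'\|_F^2$. If $\det T=-1$, then $\|T-I\|_F\ge2$, so flipping one complementary vector at most doubles this distance.

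**Lemma 1.** *Fix a $p\times k$ frame $U_0$ and a vector $w$. Let $O$ be a random rotation and $U=OU_0$. Let $H$ be the relative entropy of $(OU_0,Ow)$ with respect to its law under uniform $O$. Then*
$$\|\mathbb E[P_U^\perp Ow\mid U]\|_2^2\le\frac{2|w|^2H}{p-k}.$$

*Proof.* For uniform $O$, given $U$, the vector $P_U^\perp Ow$ is uniform on a sphere of radius at most $|w|$ in $U^\perp$. It is sub-Gaussian with variance proxy $|w|^2/(p-k)$. Apply the Donsker–Varadhan inequality to linear functions, conditionally on $U$, and then use the chain rule. ∎

The next lemma is a Brascamp–Lieb inequality of the kind proved by Carlen et al. (2004) and Barthe et al. (2011). The proof is their heat-flow argument.

**Lemma 2.** *Let $O\sim\nu$ have a bounded density. For a fixed frame $V$ with fewer than $p$ columns, let $\nu^V$ be the law of $OV$. For random $V$ and a random weight $\chi\ge0$,*
$$\mathbb E[\chi D(\nu^V)]\le2\,\|\mathbb E[\chi VV^\top]\|\,D(\nu).$$

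*Proof.* Fix $V$ and let $O\sim\nu_t$ have score $\Omega$. By integration by parts, $OV$ has score $\bar\Omega=\mathbb E[\Omega\mid OV]$. Its block on $(OV)^\perp\times(OV)^\perp$ vanishes, so
$$\mathcal J(\nu_t^V)\le\mathbb E\|\bar\Omega OV\|_F^2\le\mathbb E\|\Omega OV\|_F^2 .$$
Multiplying by $\chi$ and averaging gives at most $2\|\mathbb E[\chi VV^\top]\|\,\mathcal J(\nu_t)$. Integrate over $t>0$ using (F1). ∎

The sharp constant comes from triangular transport, as used by Talagrand (1996) and Rioul (2017).

**Lemma 3.** *Let $O\sim\nu$ have a smooth positive density with $D(\nu)\le H$. Let $E$ be a fixed $p\times\ell$ frame with $\ell\le p/16$. There are numbers $x_i\ge0$ with $\sum_ix_i\le H/p$, and random matrices $O'$, $\widetilde V$, $N$ coupled with $O$, such that:*

1. *$O'$ is uniform on $SO(p)$ and independent of the $\ell\times\ell$ matrix $N$, and $\|N\|\le3$;*
2. *$\mathbb E[\widetilde V\mid O]=OE$ and $\|O-O'\|_2^2\le C(H+1)/p$;*
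3. *$\mathbb E|(\widetilde V-O'EN)e_i|^2\le(1-\sqrt{\ell/p})^{-2}(1-e^{-2x_i})+Ce^{-cp}$ for $i\le\ell$.*

*Proof.* Let $V=OE$. Let $L$ be the square root of an independent $\ell\times\ell$ Wishart matrix with $p$ degrees of freedom, and put $Z=VL$. Then $\mathbb EL=\beta I$ with $\beta\ge\sqrt p-\sqrt\ell$. Set $\widetilde V=Z/\beta$.

Relative to the standard Gaussian law, $Z$ has a density bounded above and below, and relative entropy $D(\nu^E)\le H$. Its columns satisfy $\mathbb E|Z_i|^2=p$. Let $px_i$ be the differential entropy of $N(0,I_p)$ minus that of $Z_i$ given the preceding columns. Then $x_i\ge0$ and $p\sum_ix_i\le H$.

Write $Z=\mathcal T(Z')$, where $Z'$ is standard Gaussian and $\mathcal T$ is the increasing triangular map, with entries ordered column by column. Gaussian integration by parts, Jensen's inequality and a change of variables give
$$\frac1p\mathbb E\,Z_i^\top Z_i'=\frac1p\sum_j\mathbb E\frac{\partial\mathcal T_{ji}}{\partial z_{ji}}\ge\exp\Big(\frac1p\sum_j\mathbb E\log\frac{\partial\mathcal T_{ji}}{\partial z_{ji}}\Big)=e^{-x_i}.$$
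Hence $\mathbb E|Z_i-e^{-x_i}Z_i'|^2\le p(1-e^{-2x_i})$ and $\|Z-Z'\|_2^2\le2H$.

Let $Z'=V'L'$ be the polar decomposition, so that $V'$ is uniform and independent of $L'$. Set
$$N=\beta^{-1}L'\operatorname{diag}(e^{-x_i})\,\mathbf 1\{\|L'\|\le2\sqrt p\}.$$
Then $\|N\|\le3$. By (F4), part 3 holds for any $O'$ with $O'E=V'$.

Suppose all singular values of $Z$ and $Z'$ exceed $\sqrt p/2$. Then $\sqrt p\,V/2$ and $\sqrt p\,V'/2$ are their projections onto the convex set $\{\|\cdot\|\le\sqrt p/2\}$. Such projections are contractions, so (F4) gives $\|V-V'\|_2^2\le C(H+1)/p$.

Finally, apply (F3) conditionally on $V$, independently of $L$. This gives $O''$, conditionally uniform on $\{O''E=V\}$, with $\|O-O''\|_2^2\le CH/p$. Take $T$ from (F5) with $TV=V'$, and put $O'=TO''$. Given $Z$, it is uniform on $\{O'E=V'\}$. Parts 1 and 2 follow. ∎

### S2 Proof of Theorem 1

Conditioning on the shared randomness, we may assume that the protocol is deterministic. Let $W_m$ be the message of site $m$, and let $U_t=R_tU$ with $R_t$ independent of everything else.

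**Lemma 4.** *Under Conditions 1 and 2, for fixed $t\in(0,1]$ and uniformly over sites, budgets and messages,*
$$I(U;W_m\mid U_t)\le p\,\{t\gamma_m+o(\rho_mr_m)\}.$$

*Proof.* Drop the index $m$. Fix $\eta,\epsilon\in(0,1)$ and $\tau\in(0,t)$.

*Step 1: reduction to a random rotation.* Let $(U_0,X_0)$ be a copy of $(U,X)$, and let $O$ be an independent uniform rotation. By Condition 1 we may take $(U,X)=(OU_0,X_0O^\top)$.

Given $(X_0,W)$, the variables $O$ and $U_0$ are independent, and $U_0$ follows the posterior given $X_0$. Let $\nu$ and $\mu$ be the conditional laws of $O$ and $U$, and put $H=D(\nu)$. Since $\nu$ is the uniform law conditioned on the value of $W$, we have $\mathbb E[H\mid X_0]\le pr$. By (F1),
$$I(U;W\mid U_t)\le I(U;W,X_0)-I(U_t;W,X_0)=\frac1{p-1}\,\mathbb E\int_0^t\mathcal J(\mu_\sigma)\,d\sigma.\tag{4}$$

Let $E$ hold the $\ell=\lceil k/(\epsilon\rho)\rceil$ leading eigenvectors of $\Sigma=\mathbb E[U_0U_0^\top\mid X_0]$. Then $\ell=o(p)$, and $\lambda_{\ell+1}\le\epsilon\rho$ because $\operatorname{tr}\Sigma=k$. Define
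$$a=E^\top U_0,\qquad A=Ea,\qquad A_\perp=P_{U_0}^\perp A=A-U_0A^\top A,\qquad \zeta=\big\|\mathbb E[\|a\|_F^2\,U_0U_0^\top\mid X_0]\big\|.$$
The span of $E$ splits into at most $C/\epsilon$ orthogonal pieces of dimension at most $1/\rho$. Apply Condition 2 to each piece, with $v$ the leading eigenvector of the matrix defining $\zeta$. This gives
$$\mathbb E\zeta\le C\omega\rho/\epsilon.\tag{5}$$

In Steps 2–4 we condition on $(X_0,W)$.

*Step 2: a score identity.* For $\sigma>0$, let $O\sim\nu_\sigma$ have score $\Omega$ and be independent of $U_0$. Then $U=OU_0$ has law $\mu_\sigma$ and score $\bar\Omega=\mathbb E[\Omega\mid U]$, and
$$\mathcal J(\mu_\sigma)=\|P_U^\perp\bar\Omega U\|_2^2+\tfrac12\|U^\top\bar\Omega U\|_2^2.$$

Condition on $(U_0,U)$, and choose coordinates in which $U^\perp$ is spanned by $e_1,\dots,e_{p-k}$. For distinct $i,j\le p-k$, the flow of $\partial_{ij}$ fixes $U$. Any column $w$ of $OA_\perp$ lies in $U^\perp$ and has $\partial_{ij}w_j=-w_i$. Integration by parts gives $\mathbb E[\Omega_{ij}w_j\mid U_0,U]=\mathbb E[w_i\mid U_0,U]$. Summing over $j$ and averaging over $U_0$, we obtain
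$$P_U^\perp\bar\Omega U=(p-k-1)\,\mathbb E[OA_\perp\mid U]+P_U^\perp\,\mathbb E[\Omega O(U_0-A_\perp)\mid U].$$

Both $\|\Omega O(U_0-A_\perp)\|_F$ and $\|U^\top\Omega U\|_F$ are at most
$$\|\Omega O(U_0-A)\|_F+\|a\|_F\|\Omega OU_0\|_F .$$
By independence of $O$ and $U_0$, this has mean square at most $4(\epsilon\rho+\zeta)\mathcal J(\nu_\sigma)$. With $\psi_\sigma=\|\mathbb E[OA_\perp\mid U]\|_2$, it follows that
$$\mathcal J(\mu_\sigma)\le(1+\eta)(p-1)^2\psi_\sigma^2+C\eta^{-1}(\epsilon\rho+\zeta)\,\mathcal J(\nu_\sigma).\tag{6}$$
By Jensen's inequality, we may bound $\psi_\sigma$ after conditioning also on $U_0$.

*Step 3: a crude bound for all $\sigma$.* For each column $w$ of $A_\perp$, apply Lemma 1. Then apply Lemma 2 with $V=[U_0,\,w/|w|]$ and $\chi=|w|^2\le1$. We have $ww^\top\preceq2AA^\top+2U_0U_0^\top$, so $\|\mathbb E[\chi VV^\top]\|\le5\lambda_1$. Therefore
$$\psi_\sigma^2\le C\lambda_1H/p.\tag{7}$$

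*Step 4: a sharp bound for $\sigma>\tau$.* Represent $\nu_\sigma$ as the law of $RO$, where $O\sim\nu_{\sigma-\tau}$ and $R$ is an independent copy of $R_\tau$. Take the coupling of Lemma 3, independently of $R$ and $U_0$.

Fix $U_0$, and put $U=ROU_0$ and $d(U_0)=\|(O-O')U_0\|_2$. By (F5), choose $T$ with $TO'U_0=OU_0$ and $\|T-I\|_2\le3d(U_0)$. Put $O^*=RTO'$, so that $U=O^*U_0$. By part 2 of Lemma 3,
$$\mathbb E[ROA_\perp\mid U]=P_U^\perp\,\mathbb E[R\widetilde Va\mid U].$$
Decompose
$$R\widetilde Va=R(\widetilde V-O'EN)a+R(I-T)O'ENa+O^*ENa .$$

The second term has $L^2$ norm at most $9\|a\|_F\,d(U_0)$. For the third term, note that $RO'$ is uniform and independent of $N$. By (F2) and convexity, the relative entropy of $(O^*,N)$ with respect to $(RO',N)$ is at most $Cp\,d(U_0)^2/\tau$. Lemma 1, applied to each column conditionally on $N$, gives
$$\|\mathbb E[P_U^\perp O^*ENa\mid U]\|_2\le C\tau^{-1/2}\|a\|_F\,d(U_0).$$

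Now take the $L^2$ norm over $U_0$. We have $\mathbb E\,aa^\top=\operatorname{diag}(\lambda_1,\dots,\lambda_\ell)$ and $\mathbb E[\|a\|_F^2\,d(U_0)^2]\le\zeta\|O-O'\|_2^2$. Parts 2 and 3 of Lemma 3 yield
$$\psi_\sigma\le\big\{(1+o(1))\Psi(\lambda,H/p)+Ce^{-cp}\big\}^{1/2}+C\Big\{\frac{\zeta(H+1)}{\tau p}\Big\}^{1/2}.\tag{8}$$

*Step 5: integration.* Insert (6) into (4). Use (7) for $\sigma\le\tau$, (8) for $\sigma>\tau$, and $\int_0^\infty\mathcal J(\nu_\sigma)\,d\sigma=(p-1)H$. Average over $W$, using concavity of $\Psi$ and $pr\ge\log2$. Then average over $X_0$, using (5). This gives
$$\frac1pI(U;W\mid U_t)\le(1+\eta)^2(1+o(1))\,t\gamma+C\rho r\Big(\tau+\frac\epsilon\eta+\frac{\omega}{\eta\epsilon\tau}\Big)+Ce^{-cp}.$$
Here $\gamma\le2\rho r$ and $\rho r\ge c/p^2$. Let $p\to\infty$, then $\tau,\epsilon\to0$, and then $\eta\to0$. ∎

*Proof of Theorem 1.* The messages are independent given $(U,U_t)$. Lemma 4 and $\sum_m\rho_mr_m=O(1)$ therefore give
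$$I(U;\widehat U\mid U_t)\le\sum_mI(U;W_m\mid U_t)\le p\{tk\Gamma+o(1)\}.\tag{9}$$

For a lower bound, let $P$ project onto $U_t^\perp$. Let $V$ be the polar factor of $PU$, and let $F$ be the column space of $P\widehat U$. Given $U_t$, the frame $V$ is uniform in $U_t^\perp$.

A Gaussian matrix $Z$ with polar factor $V$ has $\mathbb E[Z\mid V]=\beta V$ with $\beta^2\sim p$. By Jensen's inequality, for any fixed subspace $F_0$ of dimension at most $k$,
$$\mathbb E\exp\{(1-\eta)\tfrac p2\|P_{F_0}V\|_F^2\}\le\mathbb E\exp\{(1-\eta+o(1))\chi^2_{k^2}/2\}=O_\eta(1).$$
The Donsker–Varadhan inequality then gives
$$I(U;\widehat U\mid U_t)\ge\tfrac p2\,\mathbb E\|P_FV\|_F^2-o(p).\tag{10}$$

Put $Q=\widehat U^\top U$ and $z=e^{-2t}$. By (F1), up to terms that vanish in probability,
$$U^\top PU=(1-z)I,\qquad\widehat U^\top PU=(1-z)Q,\qquad\widehat U^\top P\widehat U=I-zQQ^\top .$$
If $q_1,\dots,q_k$ are the eigenvalues of $QQ^\top$, then
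$$\|P_FV\|_F^2=(1-z)\sum_i\frac{q_i}{1-zq_i}+o_P(1).$$
The map $x\mapsto x/(1-zx)$ is convex on $[0,1]$. Combining (9) and (10), with $q=q(\widehat U)$, gives
$$\frac q{1-e^{-2t}q}\le\frac{2t}{1-e^{-2t}}\,\Gamma+o(1).$$
Pass to any subsequence along which $q$ and $\Gamma$ converge, and let $t\downarrow0$. The limits satisfy $q\le\Gamma/(1+\Gamma)$. ∎

### S3 Proofs of Theorem 2 and Corollary 1

Let $\bar r$ be a constant bound on the $r_m$, and fix $h$ for now. Constants in this section may depend on $h$ and $\bar r$. By (2), $\sum_m\rho_mr_m=O(1)$.

*Step 1: $h$ vectors suffice.* Take a decreasing optimal allocation $x$ in $\Psi$, so that $x_i\le\bar r/i$. The tail $x_*=\sum_{i>h}x_i$ contributes at most $2\lambda_hx_*$. Spread it equally over $h/2<i\le h$. These coordinates stay below $4\bar r/h$, so the gain is at least $2\lambda_hx_*e^{-8\bar r/h}$. Restricting to $h$ coordinates thus retains at least a fraction $e^{-8\bar r/h}$ of $\Psi$.

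*Step 2: quantization.* The closest to $v$ among $2^b$ uniform unit vectors is $y=\theta v+\sqrt{1-\theta^2}\,z$. Here $z$ is a uniform unit vector in $v^\perp$, independent of $\theta$. For every $\eta\in(0,1)$,
$$(1-\eta)^2(1-4^{-b/p})-C_\eta/p\le\mathbb E\theta^2\le C(b+1)/p.\tag{11}$$

The upper bound is the sub-Gaussian maximal inequality. For the lower bound, put $\theta_0^2=1-4^{-(1-\eta)b/p}$, which is at least $(1-\eta)(1-4^{-b/p})$. By the standard cap estimate, $\{y:y^\top v\ge\theta_0\}$ has measure at least
$$\frac{c(1-\theta_0^2)^{p/2}}{1+\theta_0\sqrt p}\ge\frac{c\,2^{-(1-\eta)b}}{1+\sqrt{2b}}.$$
So the cap contains a codeword with probability at least $1-\eta$ once $b\ge b_0(\eta)$. Smaller $b$ are covered by the term $C_\eta/p$.

*Step 3: the signal.* Let $\alpha=Y^\top U$. Given the site's data and eigenvectors, $|U^\top y_{mi}|^2$ has mean at least $\lambda_{mi}\mathbb E\theta^2$.

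Sites with $B_m$ below any fixed constant contribute $O(M/p)=o(1)$ to $\Gamma$. At the other sites, the header takes at most a fraction $\eta$ of the bits, and rounding changes the objective by $O(1/p)$. Steps 1 and 2, concavity, and $\eta\downarrow0$ give
$$\operatorname{tr}\mathbb E\,\alpha^\top\alpha\ge e^{-8\bar r/h}k\Gamma-o(1).$$
By Condition 3, the symmetric matrix $\mathbb E\,\alpha^\top\alpha$ commutes with an irreducible group. It therefore equals $\Gamma'I$, with $\Gamma'\ge e^{-8\bar r/h}\Gamma-o(1)$. By (11), $\Gamma'=O(1)$.

Condition 2 gives $\mathbb E|U^\top v_{mi}|^4\le\omega\rho_m$. With (11), this implies
$$\sum_{m,i}\mathbb E|U^\top y_{mi}|^4\le C\sum_m(\omega\rho_mr_m+p^{-2})\to0.$$
The site contributions to $\alpha^\top\alpha$ are independent given $U$, and by invariance their laws do not depend on $U$. Hence $\alpha^\top\alpha-\Gamma'I\to0$ and $\max_{m,i}|U^\top y_{mi}|\to0$ in probability.

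*Step 4: the noise.* Let $Y_\perp=P_U^\perp Y$. Within a site, the $v_{mi}$ are orthonormal and the quantization errors are conditionally independent and uniform. Spherical concentration, a union bound and Step 3 show that the Gram matrices of the site blocks of $Y_\perp$ tend to $I_h$, uniformly in $m$.

Given $U$, these blocks are independent and rotation invariant in $U^\perp$. Their polar factors can thus be realized as those of the blocks of one Gaussian matrix with $p-k$ rows and at most $hM=o(p)$ columns. By (F4), $\|Y_\perp^\top Y_\perp-I\|\to0$ in probability.

*Step 5: conclusion.* We have shown that $\|G-I-\alpha\alpha^\top\|\to0$ in probability. The spectral gap is $\Gamma'+o_P(1)$, which gives part 2. Moreover,
$$\widehat w^\top G\widehat w=(1+\Gamma')I+o_P(1),\qquad\|\widehat w^\top\alpha\|_F^2=k\Gamma'+o_P(1).$$
So $k^{-1}\|\widehat U^\top U\|_F^2=\Gamma'/(1+\Gamma')+o_P(1)$. Theorem 1 forces $\Gamma'\le\Gamma+o(1)$. Letting $h\to\infty$ slowly proves part 1. ∎

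*Proof of Corollary 1.* With $B$ bits in total, (2) gives $\Gamma\le2\rho B\log2/(kp)$. Theorem 1 then yields the lower bound. For the upper bound, split $B\asymp p/\rho$ bits evenly among $M=\lceil\sqrt{p/\rho}\,\rceil$ sites. Since $p\rho\to\infty$, we have $M=o(p)$ and $r_m\to0$. By (2), $\Gamma\sim2\rho B\log2/(kp)$, and Theorem 2 applies. ∎

### S4 Proofs for Section 3

*Proof of Proposition 1.* Fix $\delta>0$, and let $P$ project onto the row space of $X$. By (F4), $XX^\top\succeq(p/4)I$ outside an exponentially rare event. In that case
$$\|PU\|_F^2=\operatorname{tr}\{S^\top(XX^\top)^{-1}S\}\le4\|S\|_F^2/p .$$
Given $X$, the matrix $(I-P)U$ is rotation invariant in the complement of the row space. Since $\dim F\le1/\rho=o(p)$, the event $\|P_F(I-P)U\|_F^2>\delta$ is exponentially rare. The left side in Condition 2 is therefore at most $C\delta\rho+o(1/p)$. Finally, $\rho\ge1/p$ and $\delta$ is arbitrary. ∎

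*Proof of Theorem 3.* The conditions follow from Proposition 1 and $k=1$. By Corollary 1, it remains to evaluate $\rho$. Put $s_p=n\Delta^4/p$, and note that $n/p\to0$.

*Step 1: lower bound.* In operator norm,
$$\frac{XX^\top-pI}{\sqrt{np}}=\frac{ZZ^\top-pI}{\sqrt{np}}+\sqrt s\,\frac{\xi\xi^\top}n+o_P(1).$$
The first matrix on the right is orthogonally invariant. Its spectrum converges to the semicircle density $f$ on $[-2,2]$ (Bai and Yin, 1988). By the rank-one resolvent formula, the spectral measure of the left side in the direction $\xi/\sqrt n$ converges to the density $f(x)/(1-\sqrt s\,x+s)$.

Let $P$ project onto the right singular vectors of $X$ whose rescaled eigenvalues exceed $2-\eta$. We have $|Xu-\Delta\xi|=o_P(\Delta\sqrt n)$, and all squared singular values are $(1+o_P(1))p$. Hence
$$\frac{|Pu|^2}{\operatorname{rank}P}\ge\frac{\Delta^2}p\cdot\frac{1-o_P(1)}{1-(2-\eta)\sqrt s+s}.$$
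Take $v$ to be a uniform unit vector in the range of $P$, and let $\eta\downarrow0$. This gives $\rho\ge(1-o(1))\Delta^2/\{p(1-\sqrt s)^2\}$.

*Step 2: comparison with spherical labels.* Let $\mathbb E_0$ denote expectation under standard Gaussian $X$. Put $b=n\Delta^2$ and
$$\mathcal L=\exp(\Delta\,\xi^\top Xu-b/2),\qquad\Theta=\mathbb E_{\xi,u}[\mathcal L\,uu^\top].$$
By Bayes' formula, $\rho=\mathbb E_0\|\Theta\|$. Define $\Theta^\circ$ in the same way, with $\xi$ uniform on the sphere of radius $\sqrt n$. We show that
$$\mathbb E_0\|\Theta-\Theta^\circ\|=o(\Delta^2/p).\tag{12}$$

Write $[n]_j=n(n+2)\cdots(n+2j-2)$. Let $\Lambda_j$ be the Hermite component of $\Theta-\Theta^\circ$ of degree $2j$. Odd components vanish. The inner product of a spherical label vector with an independent label vector of either kind has $2j$-th moment $(2j-1)!!\,n^{2j}/[n]_j$. With primes denoting independent copies,
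$$\mathbb E_0\|\Lambda_j\|_F^2=\frac{\Delta^{4j}}{(2j)!}\,\mathbb E(u^\top u')^{2j+2}\Big\{\mathbb E(\xi^\top\xi')^{2j}-\frac{(2j-1)!!\,n^{2j}}{[n]_j}\Big\}\le\frac{(2j+1)j^2s_p^j}{np}.$$
Here we bounded both moments by Gaussian moments and used $n^j/[n]_j\ge1-j^2/n$. Also $(np)^{-1/2}=O(\Delta^2/p)$. By dominated convergence, (12) follows once we show, for fixed $j$,
$$\mathbb E_0\|\Lambda_j\|\le C_j\,n^{-1/4}\,(\mathbb E_0\|\Lambda_j\|_F^2)^{1/2}.\tag{13}$$

Index Hermite monomials by bipartite multigraphs on the rows and columns of $X$. For the entry $(a,a')$ of $\Lambda_j$, call the columns $a,a'$ the roots. The coefficient of a monomial depends only on its rooted isomorphism type. If $a\ne a'$, it vanishes unless the roots are exactly the vertices of odd degree. So the roots are always equal or connected.

There are finitely many types, and their contributions are orthogonal. It therefore suffices to prove (13) for the matrix $K$ that sums all monomials of one type. If the type has $v$ row vertices and $w$ column vertices, including the roots, then $\mathbb E_0\|K\|_F^2\asymp n^vp^w$.

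Expand $\mathbb E_0\operatorname{tr}(KK^\top)^2$ over four graphs that share their roots cyclically. Each term is bounded. It vanishes unless every edge, and hence every vertex, lies in at least two of the graphs.

Suppose every vertex lies in exactly two. Start at the root shared by graphs 1 and 2, and follow edges of graph 1. Each such edge must also lie in graph 2, so every vertex reached lies only in graphs 1 and 2. But the other root of graph 1 is reached, and it lies in graph 4, a contradiction.

So each nonzero term uses at most $2v$ rows and $2w$ columns, with at least one of these bounds strict. Thus $\mathbb E_0\|K\|^4=O(n^{2v-1}p^{2w})$, which proves (13).

*Step 3: the spherical model.* The matrix $\Theta^\circ$ is diagonal in the right singular basis of $X$. Let $\kappa=\|X\|^2$, and define $d_j$ by $\sum_jd_jx^j=\det(I-xXX^\top)^{-1/2}$. Expand $\mathcal L$ and express spherical moments through Gaussian ones. With spherical $\xi$, this gives
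$$\mathcal Z:=\mathbb E_{\xi,u}\mathcal L=e^{-b/2}\sum_j\frac{b^jd_j}{[n]_j[p]_j},\qquad\|\Theta^\circ\|=e^{-b/2}\sum_j\frac{b^j}{[n]_j[p]_{j+1}}\sum_{l=0}^j\kappa^ld_{j-l}.\tag{14}$$
Indeed, let $g\sim N(0,I_p)$ have coordinate $g_1$ along the top singular vector. Then $2^jj!\,d_j=\mathbb E_g|Xg|^{2j}$, and the inner sum in (14) equals $\mathbb E_g[g_1^2|Xg|^{2j}]/(2^jj!)$.

These expressions show that the inner sum is at most $(2j+1)d_j$, and that $\mathbb E_0d_j=[n]_j[p]_j/(2^jj!)$. In particular, the terms of $\mathcal Z$ have the Poisson$(b/2)$ probabilities as their means. Gaussian moment bounds also give $\mathbb E_0\mathcal Z^2\le\sum_js_p^j=O(1)$.

Fix a small $\eta>0$. Put $x_*=(1+\eta)b$ and $\kappa_*=p+(2+\eta)\sqrt{np}$. We split $\mathbb E_0\|\Theta^\circ\|$ into three parts.

The terms with $2j>x_*$ contribute $o(1/p)$, by the Poisson tail bound. By (F4), the event $\kappa>\kappa_*$ has probability at most $2e^{-c_\eta n}$. On this event the other terms sum to at most $(x_*+1)\mathcal Z/p$. By Cauchy–Schwarz, they contribute $O(ne^{-c_\eta n/2}\Delta^2/p)=o(\Delta^2/p)$.

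In the remaining part, replace $\kappa$ by $\kappa_*$. For $2\le2i\le x_*$,
$$\frac{\kappa_*\,\mathbb E_0d_{i-1}}{\mathbb E_0d_i}=\frac{2i\,\kappa_*}{(n-2+2i)(p-2+2i)}\le\frac{x_*\kappa_*}{(n-2+x_*)(p-2+x_*)}.$$
The inequality holds because the expression increases in $2i$ up to $\sqrt{(n-2)(p-2)}$, which exceeds $x_*$ for small $\eta$. The right side equals
$$1-\Delta^{-2}\Big\{\frac1{1+\eta}+(1+\eta)s-(2+\eta)\sqrt s+o(1)\Big\}.$$
Summing the geometric series in $l$, and then the Poisson probabilities in $j$, gives
$$\mathbb E_0\|\Theta^\circ\|\le\frac{\Delta^2}p\cdot\frac{1+o(1)}{(1-\sqrt s)^2-O(\eta)}.$$
Let $\eta\downarrow0$ and use (12). This matches the lower bound of Step 1. ∎
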